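# The Accuracy Threshold for Nonmonotone Equilibrium Problems with Symmetric Coupled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium problems with symmetric coupled constraints are studied in the cube $[0,1]^n$. The gradient restriction of the objective is Lipschitz but need not be monotone, and the constraints need not be convex on the diagonal. Let $\beta$ bound the spectral norm of the antisymmetric part of the Jacobian of the gradient restriction, and put $\varepsilon_*=\beta(\ln n+2)/\pi$. For every $\varepsilon>\varepsilon_*$, under Slater's condition, a gradient equation with dry friction converges from any feasible point to a point with residual at most $\varepsilon$ in the maximum norm. For polynomially bounded data, an iterative version reaches this residual, up to an inverse-polynomial tolerance, in polynomially many steps. The threshold is asymptotically sharp, including the constant $1/\pi$. At any fixed fraction of it such points may fail to exist, and even when existence is guaranteed, finding one is PPAD-hard and costs deterministic methods $\exp(n^c)$ evaluations. For binding block constraints with strictly concave diagonal, exact solutions are obtained if $\varepsilon_*$ and the curvature of the objective within each block are small.

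## 1 Statement of problem

We look for a point $v^*\in\Omega_0$ satisfying

$$v^*\in\operatorname{Argmin}\{\Phi(v^*,w)\mid w\in\Omega(v^*)\},\qquad \Omega(v)=\{w\in\Omega_0\mid g(v,w)\le0\}. \tag{1.1}$$

The following assumptions hold throughout. The set $\Omega_0\subset Q=[0,1]^n$ is closed and convex. The function $\Phi$ is convex and differentiable in $w$, and its gradient restriction $F(v)=\nabla_w\Phi(v,v)$ is Lipschitz on $Q$. The function $g:Q\times Q\to\mathbb R^m$ is Lipschitz, componentwise convex in $w$, and symmetric: $g(v,w)=g(w,v)$. Its diagonal is $h(v)=g(v,v)$, and a point $v^0$ of the feasible set $D=\{v\in\Omega_0\mid h(v)\le0\}$ is given.

We write $|\cdot|$ for the Euclidean and spectral norms. Let $L,B,M>0$ bound, respectively, the Euclidean Lipschitz constant of $F$, the norm $\|F\|_\infty$ on $\Omega_0$, and the components of $h$ on $\Omega_0$. The main parameters are $\beta$ and $\varepsilon_*$, where

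$$\tfrac12\,|F'(v)-F'(v)^\top|\le\beta\quad\text{a.e. in }Q,\qquad \varepsilon_*=\frac{\beta}{\pi}(\ln n+2). \tag{1.2}$$

Antipin [1] proved the convergence of a controlled gradient system for (1.1). Besides regularity and boundedness conditions, his proof uses two structural hypotheses: $\Phi$ is skew-symmetric, which makes $F$ monotone, and $h$ is convex. We ask what the symmetry of $g$ gives when one or both are dropped.

**Definition 1.** A point $v\in\Omega_0$ is an *$(\varepsilon,\delta)$-solution* if, for some number $\ell\in[0,\delta]$, we have $g(v,v)\le\ell$ componentwise and

$$\langle F(v),w-v\rangle+\varepsilon\|w-v\|_1\ge-\delta\qquad\text{for all } w\in\Omega_0\text{ with } g(v,w)\le\ell. \tag{1.3}$$

An $(\varepsilon,0)$-solution is called an *$\varepsilon$-solution*.

By the sum rule for subdifferentials, $v$ is an $\varepsilon$-solution if and only if it solves (1.1) exactly for an objective $\Phi(v,w)+\langle\xi,w\rangle$ with $\|\xi\|_\infty\le\varepsilon$. Thus $\varepsilon$ is the residual in the maximum norm. In a game it limits the marginal error of every single player.

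We show that $\varepsilon_*$ is the threshold for this residual. Above it, a gradient method works without either hypothesis (Theorems 1 and 2). At a fixed fraction of it, and for large $n$, $\varepsilon$-solutions may not exist (Theorem 4). In the same range, dropping either hypothesis alone makes the computation hard, even for solvable problems (Theorem 5). For a class of block constraints with increasing returns, the same mechanism gives exact solutions under a smallness condition (Theorem 3).

Other global methods for coupled constraints typically require a strongly monotone operator and a slowly moving set [2], or an exact potential [3]. With general coupled constraints the problem is PPAD-hard even for monotone $F$ [4]. The closest work concerns near-potential games. There, improvement dynamics approach approximate equilibria whose quality depends on the distance to a potential game [5]. In [6] this distance is estimated by absolute row sums of $F'-F'^\top$, which can be of order $\beta\sqrt n$. To our knowledge, the bounds previously available in terms of $\beta$ were of order $\beta\sqrt n$ for algorithms and of order $\beta$ for hardness, the latter through the bounded-degree instances of [7].

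Dry friction is a known means of stabilizing potential systems [8], and a distance term as in (1.3) occurs in Ekeland-type principles for equilibrium problems [9]. Our main estimate uses the boundary formula of Douglas [10] for the Dirichlet integral. Its logarithm is related to the norm of triangular truncation of matrices [11], which is also asymptotic to $(\ln n)/\pi$ [12].

## 2 Splitting of the gradient restriction

Suppose for a moment that $\Phi$ is twice continuously differentiable, and write $\Phi=S+K$ with $S$ symmetric and $K$ antisymmetric, as in [1]. The antisymmetric part of $F'(v)$ is then the mixed Hessian $\nabla^2_{wv}K(v,v)$. Hence (1.2) places no restriction on $S$.

The usual radial potential, taken from the centre of $Q$, has a gradient within $\beta\sqrt n/2$ of $F$. This order is attained for linear antisymmetric fields, even in the maximum norm. To do better, we estimate the circulation of $F$ in terms of *length*, which always means $\ell_1$-length.

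Take a closed curve in $Q$ of length $T>0$, and parametrize it by length as a $T$-periodic function $c(t)=\sum_k c_ke^{2\pi ikt/T}$. A difference $u$ of two points of $Q$ satisfies $|u|\le\|u\|_1$ and $|u|^2\le\|u\|_1\le n$. Therefore

$$|c(t+s)-c(t)|^2\le\min\{s^2,s,n\},\qquad s>0. \tag{2.1}$$

Parseval's identity gives

$$\int_0^T|c(t+s)-c(t)|^2dt=4T\sum_k|c_k|^2\sin^2(\pi ks/T).$$

Divide by $s^2$ and integrate over $s>0$. Using $\int_0^\infty s^{-2}\sin^2(as)\,ds=\pi|a|/2$ and (2.1), we obtain

$$2\pi^2\sum_k|k||c_k|^2\le T\int_0^\infty\frac{\min\{s^2,s,n\}}{s^2}\,ds=T(\ln n+2). \tag{2.2}$$

Now span the curve by the harmonic disc $U(\rho e^{i\phi})=\sum_kc_k\rho^{|k|}e^{ik\phi}$. Its values lie in $Q$, since they are averages of values of $c$. Its Dirichlet integral equals $2\pi\sum_k|k||c_k|^2$. For smooth $F$, Stokes' formula and (1.2) give

$$\Big|\oint_c\langle F,dv\rangle\Big|=\Big|\iint\langle(F'-F'^\top)(U)U_x,U_y\rangle\Big|\le\beta\iint\big(|U_x|^2+|U_y|^2\big)=2\pi\beta\sum_k|k||c_k|^2. \tag{2.3}$$

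Here Stokes' formula is applied on discs of radius $\rho<1$. As $\rho\to1$, the boundary curves converge to $c$ uniformly, and their derivatives converge in $L^1$.

For Lipschitz $F$, apply (2.3) to $F_\tau(v)=\int F((1-\tau)v+\tau y)\psi(y)\,dy$, where $\psi$ is a smooth probability density supported inside $Q$. These fields are smooth, satisfy (1.2), and tend uniformly to $F$ as $\tau\to0$. Together, (2.2) and (2.3) bound the circulation by $\varepsilon_*T$. An open path in $\Omega_0$ can be closed by a segment in $\Omega_0$ of length at most $n$. We have proved

**Property 1.** *For a closed curve of length $T$ in $Q$, $\big|\oint\langle F,dv\rangle\big|\le\varepsilon_*T$. For any path of length $T$ in $\Omega_0$,*

$$\int\langle F,dv\rangle\ge-\varepsilon_*T-n(B+\varepsilon_*). \tag{2.4}$$

This yields a splitting, by the construction used for cyclically monotone maps [13]. Let $\varphi(v)$ be the infimum of $\int\langle F,du\rangle+\varepsilon_*T$ over all paths in $Q$ from $0$ to $v$, where $T$ is the length of the path. Closing the paths by a segment shows that $\varphi$ is finite. Appending a segment gives

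$$\varphi(w)-\varphi(v)\le\int_{[v,w]}\langle F,du\rangle+\varepsilon_*\|w-v\|_1 .$$

So $\varphi$ is Lipschitz, and differentiation gives

**Property 2.** *There is a Lipschitz function $\varphi$ with $\|F-\nabla\varphi\|_\infty\le\varepsilon_*$ almost everywhere in $Q$.*

The methods below use only (2.4) and never evaluate $\varphi$.

As an illustration, consider a game of $n$ players with two actions each, and let $F_i(v)$ be the difference between the expected costs of the two actions of player $i$. A switch that saves at least $\varepsilon>\varepsilon_*$ is an edge of $Q$ along which the integral of $F$ is at most $-\varepsilon$. By (2.4), at most $n(B+\varepsilon_*)/(\varepsilon-\varepsilon_*)$ such switches can occur in succession. When none remains, the profile is a pure $\varepsilon$-Nash equilibrium.

## 3 Symmetric constraints with arbitrary diagonal

Without convexity of $h$, the symmetric class is wide. Every scalar $C^2$ function $h$ is the diagonal of

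$$g(v,w)=\tfrac12h(v)+\tfrac12h(w)+C|v-w|^2, \tag{3.1}$$

and this function is convex in $w\in Q$ for large $C$.

A symmetric function that is convex in $w$ is also convex in $v$. Applying convexity in each argument gives, for $\tau\in[0,1]$,

$$h(v+\tau(w-v))\le(1-\tau)^2h(v)+2\tau(1-\tau)g(v,w)+\tau^2h(w). \tag{3.2}$$

Consider a $C^1$ trajectory with $\dot v+v=w(t)\in\Omega_0$ and $v(0)\in D$. The formula $v(t)=e^{-t}v(0)+\int_0^te^{s-t}w(s)\,ds$ shows that $v(t)\in\Omega_0$. Suppose also that $g(v(t),w(t))\le0$. Since $h$ is Lipschitz, (3.2) implies $\frac{d}{dt}h(v(t))\le-2h(v(t))$ for almost every $t$. Hence $h(v(t))\le e^{-2t}h(v(0))\le0$, and we arrive at

**Property 3.** *A $C^1$ trajectory that starts in $D$ and satisfies $\dot v+v\in\Omega(v)$ remains in $D$.*

For differentiable $g$ we also use the identity from [1]

$$\nabla h_j(v)=2\nabla_wg_j(v,v). \tag{3.3}$$

## 4 Gradient method with dry friction

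Fix any $\alpha>0$ and consider the equation

$$\frac{dv}{dt}+v=w(v),\qquad v(0)=v^0, \tag{4.1}$$

$$w(v)=\operatorname{argmin}\Big\{\frac{|w-v|^2}{2\alpha}+\langle F(v),w-v\rangle+\varepsilon\|w-v\|_1\;\Big|\;w\in\Omega(v)\Big\}. \tag{4.2}$$

For $\varepsilon=0$, the point $w(v)$ is the projection of $v-\alpha F(v)$ onto $\Omega(v)$. The last term in (4.2) acts as dry friction on each coordinate. The quadratic term has zero gradient at $w=v$, so the fixed points of $w(\cdot)$ are exactly the $\varepsilon$-solutions.

**Theorem 1.** *Let the assumptions of Section 1 hold, and suppose that for each $v\in D$ some $w\in\Omega_0$ satisfies $g(v,w)<0$. If $\varepsilon>\varepsilon_*$, then (4.1) has a solution on $[0,\infty)$. Every such solution stays in $D$, satisfies*

$$\int_0^\infty\|\dot v\|_1\,dt\le\frac{n(B+\varepsilon_*)}{\varepsilon-\varepsilon_*}, \tag{4.3}$$

*and converges to an $\varepsilon$-solution of (1.1).*

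**Proof.** Slater's condition holds on a relatively open set $O\subset\Omega_0$ containing $D$. On $O$ the map $\Omega(\cdot)$ is continuous, so $w(\cdot)$ is continuous by Berge's theorem. Extend $w(\cdot)$ to an open neighbourhood of $D$ by composing it with the projection onto $\Omega_0$. Peano's theorem gives a local solution. By Section 3 it stays in the compact set $D$, and therefore extends to all $t\ge0$.

For $v\in D$ the point $w=v$ is admissible in (4.2) and has value zero. Hence $\langle F(v),\dot v\rangle\le-\varepsilon\|\dot v\|_1$ along the trajectory. Integrating and comparing with (2.4) proves (4.3).

The trajectory has finite length, so it has a limit $v^*\in D$. Then $\dot v\to w(v^*)-v^*$, and (4.3) forces this vector to vanish. ∎

The iterative version needs no Slater condition. Given $\delta>0$, set

$$\Delta=\varepsilon-\varepsilon_*,\qquad \tau=\min\Big\{1,\frac{\Delta}{L},\frac{\Delta\delta^2}{4nB^2M}\Big\},\qquad \ell_k=k\tau^2M.$$

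At step $k$, solve the convex program

$$w^k\in\operatorname{Argmin}\{\langle F(v^k),w-v^k\rangle+\varepsilon\|w-v^k\|_1\mid w\in\Omega_0,\ g(v^k,w)\le\ell_k\}. \tag{4.4}$$

Stop if its value is at least $-\delta$. Otherwise put $v^{k+1}=v^k+\tau(w^k-v^k)$.

**Theorem 2.** *Under the assumptions of Section 1, if $\varepsilon>\varepsilon_*$, this process stops at an $(\varepsilon,\delta)$-solution after at most $4nB^2/(\Delta\delta\tau)$ updates. Thus the numbers of evaluations of $F$ and of convex programs are polynomial in $n,L,B,M,1/\Delta,1/\delta$.*

**Proof.** If $h(v^k)\le\ell_k$, then (4.4) is feasible, and (3.2) gives $h(v^{k+1})\le(1-\tau^2)\ell_k+\tau^2M\le\ell_{k+1}$. So $h(v^k)\le\ell_k$ at every step.

Suppose an update is made, and let $u=w^k-v^k$. Then $\langle F(v^k),u\rangle+\varepsilon\|u\|_1<-\delta$, which implies $B>\varepsilon$ and $\|u\|_1>\delta/B$. Since $|u|^2\le\|u\|_1$,

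$$\int_{[v^k,v^{k+1}]}\langle F,dv\rangle\le\tau\langle F(v^k),u\rangle+\frac{L\tau^2}{2}|u|^2\le-\Big(\varepsilon_*+\frac\Delta2\Big)\|v^{k+1}-v^k\|_1 .$$

By (2.4), the polygon through the iterates has length at most $2n(B+\varepsilon_*)/\Delta\le4nB/\Delta$. Each edge is longer than $\tau\delta/B$, which gives the stated count. At termination $\ell_k\le4nB^2M\tau/(\Delta\delta)\le\delta$, and the stopping test is (1.3). ∎

If $\Omega_0=Q$ and there are no coupled constraints, one can choose $w_i^k\in\{0,v_i^k,1\}$. With rational parameters, the bit length of the iterates then grows linearly in $k$. For polynomially bounded parameters and polynomial-time computable $F$, the method therefore runs in polynomial time.

## 5 Exact solutions for a concave diagonal

A concave diagonal can supply the friction itself, and then no residual remains. Let $v=(v_1,\dots,v_N)$ with $v_i\in\mathbb R^d$, so that $n=dN$. Let $\Omega_0=P^N$ for a polytope $P\subset[0,1]^d$, and let the constraints be

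$$g^0(v_i,w_i)\le0,\qquad i=1,\dots,N. \tag{5.1}$$

Assume that $g^0$ is $C^1$, symmetric and convex in its second argument. Assume also that every component of its diagonal $h^0$ is *strictly concave*, and that $D^0=\{x\in P\mid h^0(x)\le0\}$ is nonempty.

Call a cost vector $a\in\mathbb R^d$ *binding* if no minimizer of $\langle a,\cdot\rangle$ over $P$ belongs to $D^0$. An example on $P=[0,1]^d$ is the production requirement with increasing returns

$$\sum_j(x_j+y_j+s\,x_jy_j)\ge1,\qquad s>0,$$

where $x=v_i$ and $y=w_i$. Here every positive cost vector is binding.

**Theorem 3.** *Let $P$ and $g^0$ be as above, and let $\Gamma$ be a nonempty compact set of binding vectors. There are $\sigma,C>0$ and a finite set $E\subset D^0$, depending only on $P,g^0,\Gamma$, with the following property. Suppose that all blocks $F_i(v)$ lie in $\Gamma$ for $v\in\Omega_0$. Suppose also that, for some $\nu\ge0$,*

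$$\langle F_i(v')-F_i(v),v_i'-v_i\rangle\le\nu|v_i'-v_i|^2$$

*whenever $v,v'\in\Omega_0$ differ only in block $i$. If $\varepsilon_*+\nu/2<\sigma$, then problem (1.1), (5.1) has an exact solution in $E^N$. One is reached from any point of $E^N$ by at most $CN/(\sigma-\nu/2-\varepsilon_*)$ single-block changes, each using one evaluation of $F$.*

**Proof.** For $e\in D^0$, let $\mathcal C(e)$ be the closed cone of directions $u$ that are feasible for $P$ at $e$ and satisfy $\langle\nabla h_j^0(e),u\rangle\le0$ for all active $j$. Let $Z$ be the compact set of pairs $(a,e)$ in which $a\in\Gamma$ and $e$ minimizes $\langle a,\cdot\rangle$ over $D^0$. We claim that

$$\langle a,u\rangle>0\qquad\text{for }(a,e)\in Z,\quad u\in\mathcal C(e)\setminus\{0\}. \tag{5.2}$$

By strict concavity, for small $t>0$ the point $e+tu\in P$ satisfies $h^0(e+tu)<0$. If $\langle a,u\rangle\le0$, this point also minimizes $\langle a,\cdot\rangle$ over $D^0$. It is then a local, hence global, minimizer over $P$. This is impossible because $a$ is binding.

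Let $E$ be the set of second components of pairs in $Z$. If $E$ were infinite, there would be pairs $(a_k,e_k)\to(a,e)$ in $Z$ with $e_k\ne e$ and $(e_k-e)/|e_k-e|\to u\in\mathcal C(e)$. From $\langle a_k,e_k-e\rangle\le0$ we would get $\langle a,u\rangle\le0$, contrary to (5.2). So $E$ is finite.

For $e\in E$ put

$$\Gamma_e=\{a\in\Gamma\mid\langle a,u\rangle\le0\text{ for some unit vector }u\in\mathcal C(e)\}.$$

This set is compact, and by (5.2) it contains no $a$ for which $e$ is a minimizer over $D^0$. Consequently there is $\sigma>0$ such that

$$\langle a,e-e'\rangle\ge\sigma d\ge\sigma\|e-e'\|_1\qquad\text{for }e\in E,\ a\in\Gamma_e,\ (a,e')\in Z. \tag{5.3}$$

Starting from $v\in E^N$, repeat the following step as long as possible. Choose $i$ with $F_i(v)\in\Gamma_{v_i}$, and replace $v_i$ by a minimizer of $\langle F_i(v),\cdot\rangle$ over $E$. This point is also a minimizer over $D^0$.

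By (5.3), the integral of $F$ along the corresponding segment is at most $-(\sigma-\nu/2)$ times its length. By (2.4), the total length is at most $n(B+\varepsilon_*)/(\sigma-\nu/2-\varepsilon_*)$, where we may take $B=\max_{a\in\Gamma}\|a\|_\infty$. Each segment is at least as long as the least distance between two points of $E$. This proves the count.

At termination, fix $i$ and write $e=v_i$. If $y\in P$ and $g^0(e,y)\le0$, then (3.3) and convexity give $\frac12\langle\nabla h_j^0(e),y-e\rangle\le g_j^0(e,y)\le0$ for active $j$. Thus $y-e\in\mathcal C(e)$. Since $F_i(v)\notin\Gamma_e$, we have $\langle F_i(v),y-e\rangle\ge0$. Summing over $i$ and using the convexity of $\Phi(v,\cdot)$ gives (1.1). ∎

## 6 Sharpness of the threshold

We first show that the threshold of Theorem 1 cannot be lowered by more than $\beta(2+\ln2)/\pi$, even as a condition for existence.

**Theorem 4.** *Let $n\ge3$, $\beta>0$ and $0\le\varepsilon<(\beta/\pi)\ln(n/2)$. There is a problem that satisfies the assumptions of Section 1 and Slater's condition at every point of $D$, but has no $\varepsilon$-solution. It has $\Omega_0=Q$, an antisymmetric objective that is affine in each argument, and one smooth constraint.*

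**Proof.** Put $H_{ij}=1/(n\sin(\pi(i-j)/n))$ for $i\ne j$, and $H_{ii}=0$. The Montgomery–Vaughan inequality [14] states that

$$\Big|\sum_{i\ne j}\frac{u_i\bar u_j}{\sin\pi(x_i-x_j)}\Big|\le\gamma^{-1}\sum_i|u_i|^2$$

for complex $u_i$ and real $x_i$ that are $\gamma$-separated modulo 1. With $x_i=i/n$ it shows that the antisymmetric matrix $H$ has norm at most 1.

Let $o$ be the centre of $Q$, and set $\Phi(v,w)=-\beta\langle H(v-o),w-o\rangle$. Then $F(v)=-\beta H(v-o)$ satisfies (1.2).

Consider the simple closed polygon that starts at $0$, raises the coordinates $1,\dots,n$ to 1 in turn, and then lowers them in the same order. While coordinate $i$ rises,

$$-F_i(v)=\frac{\beta}{2n}\sum_{j=1}^{n-1}\frac1{\sin(\pi j/n)}\ge\frac{\beta}{2\pi}\sum_{j=1}^{n-1}\frac1{\min\{j,n-j\}}\ge\frac\beta\pi\ln\frac n2 .$$

The second half of the polygon is the reflection of the first in $o$. So on every closed edge, with direction $u$,

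$$\langle F(v),u\rangle+\varepsilon\|u\|_1<0. \tag{6.1}$$

Shrink the polygon slightly toward $o$ and round its corners, using tangents that are nonnegative combinations of the two adjacent edge directions. This gives a smooth simple closed curve $c$ in the interior of $Q$ whose tangents satisfy (6.1).

For small $r>0$, choose a smooth $h$ that equals $\operatorname{dist}(\cdot,c)^2-r^2$ near the closed tube of radius $r$ around $c$ and is positive outside the tube. Define $g$ by (3.1), so that $D$ is the tube.

For $v\in D$, let $u$ be the unit tangent at the nearest point of $c$. Then $\langle\nabla h(v),u\rangle=0$, and (6.1) holds if $r$ is small. If $h(v)=0$, then $\nabla h(v)\ne0$, and we perturb $u$ so that $\langle\nabla h(v),u\rangle<0$ while (6.1) persists. In all cases $w=v+tu\in Q$ satisfies $g(v,w)<0$ for small $t>0$. This verifies Slater's condition and shows that $v$ is not an $\varepsilon$-solution. ∎

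We turn to problems whose solvability is guaranteed. The reduction starts from the following Brouwer problem: given $f:[0,1]^N\to[0,1]^N$, Lipschitz with constant $\Lambda$ in the maximum norm, find $z$ with

$$\|f(z)-z\|_\infty\le\delta_0. \tag{6.2}$$

We use two known facts. First, for suitable absolute constants $\Lambda,\delta_0$, every deterministic method needs $2^{\Omega(N)}$ evaluations of $f$ in the worst case [15].

Second, (6.2) is PPAD-hard for explicit piecewise linear maps with $\Lambda=6$ and $\delta_0=1/3$. This follows from the PPAD-completeness of Pure-Circuit with NOR and PURIFY gates [7, Theorem 2.1]. Read values at most $1/3$ as 0, values at least $2/3$ as 1, and the rest as undetermined. Represent NOR with inputs $z_a,z_b$ by $2-3\max\{z_a,z_b\}$, and the two outputs of PURIFY with input $z_a$ by $6z_a-2$ and $6z_a-3$, all truncated to $[0,1]$. Any solution of (6.2) then satisfies every gate.

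**Theorem 5.** *Fix $\theta\in(0,1)$. There are $C,c>0$ such that the following holds for problems satisfying the assumptions of Section 1 with*

$$\Phi(v,w)=\langle F(v),w\rangle,\qquad\Omega_0=Q,\qquad1\le\beta\le2,\qquad L,B,M,1/\delta\le n^C.$$

*Finding a $(\theta\varepsilon_*,\delta)$-solution is PPAD-hard. If $F$ is given by an oracle, every deterministic method needs at least $\exp(n^c)$ evaluations in the worst case, for infinitely many $n$. Both statements hold in each of the following classes.*

*(a) There are no coupled constraints.*

*(b) $F$ is monotone, so $\Phi$ is skew-symmetric. The symmetric constraints are affine in each argument and satisfy Slater's condition at every $v\in Q$.*

In both classes an exact solution exists by Kakutani's theorem. For any fixed $\theta>1$, Theorem 2 solves the same task with polynomially many evaluations.

**Proof.** We encode each coordinate of $z$ by the position of the boundary between ones and zeros in a long chain of variables. A potential keeps this boundary sharp. A nonpotential field with Lipschitz constant close to 1 then pushes it with a force close to $(\ln n)/\pi$.

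*Parameters.* Choose a rational $\eta\in(0,1/8]$ and a positive integer $q$ with $\theta(1+\eta)^2(q+2)<q$. Given $f$, let $G_a(z)$ be $(f_a(z)-z_a)/\delta_0$ truncated to $[-1,1]$. The map $G$ has Lipschitz constant $\Lambda'=(\Lambda+1)/\delta_0$ in the maximum norm. Put

$$r=N^q,\qquad c_j=\frac1{\pi j}\Big(1-\frac j{r+1}\Big),\qquad A=\sum_{j=1}^rc_j,$$

$$R=A\sqrt{2r+1}+1,\qquad k=\big\lceil N(R\Lambda'/\eta)^2\big\rceil,\qquad n=Nk,\qquad\beta=1+\eta .$$

Then $\pi A=(q+o(1))\ln N$ and $\ln n=(q+2+o(1))\ln N$. Hence, for large $N$,

$$\varepsilon_1:=(1+\eta)\,\theta\,\frac{\beta}{\pi}\big(\ln(2n)+2\big)<A-4. \tag{6.3}$$

*The field.* Extend $x\in[0,1]^k$ by $x_i=1$ for $i\le0$ and $x_i=0$ for $i>k$. Define the affine map

$$(\mathcal Hx)_i=\sum_{j=1}^rc_j(x_{i-j}-x_{i+j}),\qquad i=1,\dots,k.$$

Its linear part is a compression of a convolution whose symbol has modulus $|2\sum_jc_j\sin j\omega|$. The sum $2\sum_jc_j\sin j\omega$ is a Fejér mean of the function $(\pi-\omega)/\pi$ on $(0,2\pi)$, so its modulus is at most 1. Thus $\mathcal H$ is 1-Lipschitz.

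Let $b(x)$ be the projection of $\mathcal Hx$ onto the Euclidean ball of radius $R$ about the origin. Then $b$ is 1-Lipschitz, $|b|\le R$ and $|b_i|\le A$.

Divide $v\in[0,1]^n$ into blocks $v_1,\dots,v_N\in[0,1]^k$, and let $z_a$ be the mean of the entries of $v_a$. Writing $x=v_a$, define

$$F_{a,i}(v)=2A\Big(\sum_{1\le j<i}(1-x_j)-\sum_{i<j\le k}x_j\Big)-G_a(z)\,b_i(x). \tag{6.4}$$

The first term is the gradient of $2A\sum_{i<j}(1-x_i)x_j$. Since $\|z-z'\|_\infty\le|v-v'|/\sqrt k$, the second term, taken over all blocks, has Lipschitz constant at most

$$1+R\Lambda'\sqrt{N/k}\le1+\eta .$$

So (1.2) holds. The constants $L$ and $B$ are polynomial in $n$, and one evaluation of $F$ requires one evaluation of $f$.

*Solutions give fixed points.* Let $v$ be an $\varepsilon'$-solution on the cube, with $\varepsilon'<A-1$. This means that $F_{a,i}\ge-\varepsilon'$ when the corresponding coordinate is below 1, and $F_{a,i}\le\varepsilon'$ when it is above 0. We claim that $|G_a(z)|<1$ for all $a$, which implies (6.2). Fix $a$ and write $x=v_a$.

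If $G_a(z)=1$, then $z_a<1$. In this case let $i$ be the first index with $x_i<1$, and put $t=\sum_{j>i}x_j$. If $G_a(z)=-1$, then $z_a>0$. In this case let $i$ be the last index with $x_i>0$, and put $t=\sum_{j<i}(1-x_j)$. In either case (6.4) gives

$$2At+b_i(x)\le\varepsilon', \tag{6.5}$$

and $t=\|x-\bar x\|_1$ for $\bar x=(1,\dots,1,x_i,0,\dots,0)$. Since $b_i\ge-A$, we get $t\le1$, and hence $|\mathcal Hx-\mathcal H\bar x|\le1$.

The vector $\mathcal H\bar x$ has at most $2r+1$ nonzero entries, each of modulus at most $A$, and its $i$-th entry equals $A$. Therefore $|\mathcal Hx|\le R$, so $b(x)=\mathcal Hx$ and $b_i(x)\ge A-1>\varepsilon'$. This contradicts (6.5) and proves the claim.

*Class (a).* Take a rational inverse-polynomial $\delta\le\min\{1/4,\,1/(L\sqrt n)\}$, and let $v$ be an $(\varepsilon_1,\delta)$-solution. By (1.3), a coordinate at which $F$ exceeds $\varepsilon_1+1$ is within $\delta$ of 0. A coordinate at which $F$ is below $-\varepsilon_1-1$ is within $\delta$ of 1. Round these coordinates to 0 and 1, respectively.

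This changes $F$ by at most $L\delta\sqrt n\le1$, so the new point is an $(\varepsilon_1+2)$-solution. By (6.3) and the claim, it yields a solution of (6.2). Since $\theta\varepsilon_*\le\varepsilon_1$ and $n$ is polynomial in $N$, both lower bounds follow. The field (6.4) can be evaluated to any prescribed precision in polynomial time, and the spare unit in (6.3) absorbs evaluation errors in the rounding step.

*Class (b).* Use variables $v=(x,y)$ and $w=(x',y')$ in $[0,1]^{2n}$. With $F$ from (6.4) and an integer $p$ of polynomial size with $p\ge L/\eta+\varepsilon_1+2$, set

$$\widehat F(x,y)=\big(F(x)+p\eta(2x-\mathbf 1),\ p\mathbf 1\big),$$

$$g_i(v,w)=\tfrac12+\eta(x_i+x_i'-2x_ix_i')-y_i-y_i',\qquad i=1,\dots,n.$$

The field $\widehat F$ is monotone because $2p\eta\ge L$, and it satisfies (1.2) with the same $\beta$. The constraints are symmetric, and $y'=\mathbf 1$ satisfies them strictly for every $v$. In dimension $2n$ we have $\theta\varepsilon_*=\varepsilon_1/(1+\eta)$.

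Let $(x,y)$ be a $(\theta\varepsilon_*,\delta)$-solution with level $\ell\le\delta\le1/4$. From $g_i(v,v)\le\ell$ we get $y_i\ge1/8$. Also $y_i\le1/2$. Otherwise lowering $y_i$ by $1/4$ would be admissible, and the left side of (1.3) would be at most $-(p-\varepsilon_1)/4<-\delta$.

For any $x'\in[0,1]^n$, put $y_i'=y_i+\eta(1-2x_i)(x_i'-x_i)$. Then $y'\in[0,1]^n$, and

$$g(v,w)=g(v,v)\le\ell,\qquad\langle\widehat F(v),w-v\rangle=\langle F(x),x'-x\rangle,\qquad\|w-v\|_1\le(1+\eta)\|x'-x\|_1 .$$

By (1.3), $x$ is an $(\varepsilon_1,\delta)$-solution for $F$ on the cube, and the argument for class (a) applies. ∎

The field (6.4) is nonlinear. For affine $F$, Theorems 1 and 4 determine the existence threshold up to an additive multiple of $\beta$, but we do not know the computational threshold.
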